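# SECOND ORDER SCHEMES WITH DISCRETE INCREMENTS: THE INVARIANT LAW TESTED ON NON-SMOOTH FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mu$ be the invariant law of a stochastic differential system on $\mathbb R^d$. The coefficients are smooth with bounded derivatives, the diffusion is bounded and uniformly elliptic, and the drift is dissipative at infinity. Talay proved that an ergodic second-order scheme of step $h$ computes $\int f\,d\mu$ with an error $O(h^2)$ when $f$ is smooth. We prove

$$\limsup_{N\to\infty}\Big|\frac1N\sum_{n=1}^N f(\overline X_n)-\int f\,d\mu\Big|\le Ch^2\qquad\text{a.s.}$$

for Hölder functions of any exponent and for indicators of convex sets, without supposing the scheme ergodic. One step of the scheme must be a smooth random map satisfying moment and growth bounds. Its increments need no density, and may take only three values. We also treat schemes of any order, and expand the error to all orders in $\sqrt h$.

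## 1 Introduction

Let $W$ be an $r$-dimensional Wiener process, and let $(X_t(x))$ solve

$$X_t=x+\int_0^t b(X_s)\,ds+\int_0^t\sigma(X_s)\,dW_s \tag{1}$$

in $\mathbb R^d$. Under the hypotheses (H1)–(H3) of Section 3, it has a unique invariant law $\mu$. One computes $\int f\,d\mu$ by averaging $f$ along one path of a discretization $(\overline X_n)$ of step $h$.

Talay [22, Theorem 3.3] showed that the limiting error of a second-order scheme is $O(h^2)$, on two conditions. The function $f$ must be $C^\infty$, with derivatives of polynomial growth, so the probability of a set is not covered. The scheme must also be ergodic. This is verified in [22] for Gaussian increments, but not for the three-point increments which are proposed there too.

For smooth $f$, much more is now known. The error was expanded by Talay & Tubaro [23], and Abdulle, Vilmart & Zygalakis [1] gave order conditions specific to the invariant law. On the torus, Debussche & Faou [10] constructed approximate invariant densities of all orders. Also on the torus, Mattingly, Stuart & Tretyakov [16] dispensed with the ergodicity of the scheme and bounded the mean square error.

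For non-smooth $f$, the sharp results rely on a density for the increments. They are Gaussian in Bally & Talay [3], and in the work of Pagès & Panloup [18] on the invariant law. In the finite-time results of Bally & Rey [2] and Rey [19], which include higher-order schemes, their law dominates a multiple of Lebesgue measure on a ball. For general increments, Cheng, Bartlett & Jordan [7] obtain the order $1/2$ in Wasserstein distance under strong convexity, and [8] gives a smaller order without convexity.

Discrete increments do create an obstruction. Sums of i.i.d. variables with finitely many values never have Edgeworth expansions of all orders [11]. In Section 2.4 we give a system satisfying (H1)–(H3) on which a second-order scheme misses the distribution function of $X_T$ by at least $c_T\sqrt h$, at every fixed time $T$. Regularity of stationary measures of finitely many maps is known under spectral gap or expansion conditions (see [4], [15]), which we do not have here.

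We show that, under (H1)–(H3) alone, the obstruction always disappears in the long run. The scheme keeps its full order for Hölder functions and indicators of convex sets. No density, Diophantine condition, bracket condition or contraction is assumed. To our knowledge, this is the first such result for discrete increments in this generality.

Several tools are borrowed. Slow growth of entropy gives almost invariance, as for random walks in [14] and [5]. Commutators produce small displacements, as in Hörmander [13] and in the Solovay–Kitaev algorithm [9]. We also use the approximate densities of [10], and the proof of Harris' theorem given in [12].

The plan is the following.

- Section 2 describes the schemes and the finite-time obstruction.
- Section 3 contains the hypotheses and the Theorems.
- Section 4 shows that Lie brackets of every length, transported along the diffusion, span $\mathbb R^d$.
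- Sections 5, 6 and 7 prove the Theorems.

## 2 Discretization Methods

### 2.1 Notations and definitions

- We put $\varepsilon=\sqrt h$ and $\langle x\rangle=(1+|x|^2)^{1/2}$.
- The columns of $\sigma$ are $\sigma_j$. The Jacobian matrix of a vector field $V$ is $\partial V$, its flow is $e^{tV}$, and $[V,V']=\partial V'\,V-\partial V\,V'$.
- $L$ is the generator of (1), $\Pi_t$ its semigroup, and $p$ the density of $\mu$.
- For a signed measure, $\|\nu\|_q=\int\langle x\rangle^q\,d|\nu|$ and $\|\nu\|=\|\nu\|_0$. Densities are identified with measures.
- $\mathcal L(Y)$ is the law of $Y$, and $\gamma_\delta$ is the law $\mathcal N(0,\delta^2 Id)$.
- $O_P$ and $o_P$ denote orders in probability.

### 2.2 Smooth schemes

We consider chains $\overline X_{n+1}=\Phi_{n+1}(\overline X_n)$, $\overline X_0=x$, where the $\Phi_n$ are independent copies of

$$\Phi(x)=x+\varepsilon\,\sigma(x)U+\varepsilon^2R(\varepsilon,x). \tag{2}$$

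Here $U$ is a random vector of $\mathbb R^r$, and $R$ is a random $C^\infty$ map from $[0,1]\times\mathbb R^d$ to $\mathbb R^d$. Their joint law does not depend on $h$. The transition kernel is denoted by $P$.

**Definition.** The scheme is *smooth* if:

**(S1)** $EU=0$, $EUU^*=Id$, and $U$ has moments of all orders;

**(S2)** for each derivative $\partial_I$ in $(\varepsilon,x)$ there is $s_I$ such that $\|\partial_IR(\varepsilon,x)\|_{L^q}\le C_{I,q}\langle x\rangle^{s_I}$ for all $q<\infty$; moreover $\|R(\varepsilon,x)\|_{L^q}\le C_q\langle x\rangle$ and $\sup_x\|D_xR(0,x)\|_{L^2}<\infty$;

**(S3)** $|ER(\varepsilon,x)-b(x)|\le C\varepsilon\langle x\rangle$.

Define the differential operators

$$A_if(x)=\frac1{i!}\,E\,\partial_\varepsilon^i\big[f(\Phi(x))\big]_{\varepsilon=0}.$$

Their coefficients, with all their derivatives, have polynomial growth. One has $A_0=Id$, $A_1=0$ and $A_2=L$.

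The scheme is *of order* $\kappa$ if $A_{2j}=L^j/j!$ and $A_{2j+1}=0$ for $0\le j\le\kappa$. This is the usual condition $Pf(x)-\Pi_hf(x)=O(h^{\kappa+1})$ for $f\in C_c^\infty$.

### 2.3 Examples

Take $U^1,\dots,U^r$ i.i.d., with all moments finite and the first five equal to those of $\mathcal N(0,1)$. The *three-point law*, with mass $2/3$ at $0$ and $1/6$ at $\pm\sqrt3$, is allowed. Let $Z^{kj}=-Z^{jk}$, $k<j$, be independent, independent of $U$, and uniform on $\{\pm\frac12\}$. Put $Z^{jj}=-\frac12$ and $S^{kj}=\frac12U^kU^j+Z^{kj}$.

The scheme (9) of [22] corresponds to

$$R=b+\sum_{j,k}\partial\sigma_j\,\sigma_k\,S^{kj}+\frac\varepsilon2\sum_j(\partial b\,\sigma_j+L\sigma_j)U^j+\frac{\varepsilon^2}2Lb. \tag{3}$$

It is of order 2 [22, Sections 2.4 and 7.2]. Keeping the first term gives the Euler scheme, and keeping the first two gives the Milshtein scheme; both are of order 1. Under (H1) below, all three are smooth.

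### 2.4 Finite time: one example

**Proposition 2.1** *Let $d=r=1$ and $\sigma=1$. Let $b$ be smooth, null on $[-1,1]$, and equal to $-x$ for $|x|\ge2$. Start the scheme (3) at $0$, with the three-point law. For every $T>0$ there is $c_T>0$ such that, for small $h$,*

$$\sup_y\big|\mathbb P(\overline X_{\lfloor T/h\rfloor}\le y)-\mathbb P(X_T\le y)\big|\ge c_T\sqrt h .$$

**Proof.** Inside $(-1,1)$ the scheme is a random walk on $\sqrt{3h}\,\mathbb Z$. By Donsker's theorem, it stays there until time $T$ with a probability bounded below. There are $O(h^{-1/2})$ sites, so one of them has mass at least $c\sqrt h$. The law of $X_T$ has no atom. $\square$

## 3 Main Results

### 3.1 Hypotheses

The hypotheses on the system are those of [22]. They are in force throughout.

**(H1)** $b$ and $\sigma$ are $C^\infty$, their derivatives of every positive order are bounded, and $\sigma$ is bounded.

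**(H2)** $\sigma\sigma^*\ge c\,Id$ for some $c>0$.

**(H3)** $x\cdot b(x)\le-c|x|^2$ outside a compact set, for some $c>0$.

It is classical that the diffusion is then strong Feller, and returns almost surely to every ball at arbitrarily large times. The Lyapunov criterion of [17] gives, for every $q\ge 2$,

$$\|\mu\|_q<\infty,\qquad\|\delta_x\Pi_t-\mu\|_q\le C_qe^{-c_qt}\langle x\rangle^q. \tag{4}$$

**Proposition 3.1** *For a smooth scheme, an even integer $q\ge2$ and $h\le h_0(q)$,*

$$E\langle\overline X_n(x)\rangle^q\le e^{-c_qnh}\langle x\rangle^q+C_q. \tag{5}$$

*The scheme has invariant probability measures, and each of them satisfies $\|\overline\mu\|_q\le C_q$.*

**Proof.** The increment $\Phi(x)-x$ is $O(\varepsilon+h\langle x\rangle)$ in every $L^s$, and its mean is $hb(x)+O(h\varepsilon\langle x\rangle)$. Taylor's formula and (H3) give $E\langle\Phi(x)\rangle^q\le(1-ch)\langle x\rangle^q+Ch$, which we iterate. Since $P$ is Feller, invariant laws exist. To bound their moments, integrate $P^n(\langle\cdot\rangle^q\wedge M)$ against $\overline\mu$, and let $n$ and then $M$ go to infinity. $\square$

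### 3.2 Statement of the Theorems

As in [6], we measure regularity by an averaged oscillation. Let $f^+_\delta(x)$ and $f^-_\delta(x)$ be the supremum and infimum of $f$ on the open ball $B(x,\delta)$. For $q\ge0$ and $0<\alpha\le1$, let $\mathcal C(q,\alpha)$ be the set of Borel functions such that

$$|f(x)|\le\langle x\rangle^q,\qquad\int(f^+_\delta-f^-_\delta)(x)\,\langle x\rangle^{-q-d-1}dx\le\delta^\alpha\quad(0<\delta\le1).$$

Up to a constant factor, these classes contain the locally $\alpha$-Hölder functions whose Hölder constants grow polynomially. They also contain the indicators of convex sets, with $q=0$, $\alpha=1$ and a factor depending only on $d$. Indeed, the $\delta$-neighbourhood of the boundary of a convex set meets each unit ball in a volume at most $C_d\delta$.

Our main result is the following.

**Theorem 3.2** *Suppose (H1), (H2), (H3), and consider a smooth scheme of order $\kappa\ge1$. For all $q$ and $\alpha$ there are $h_0,C,s>0$ such that the following holds for $h\le h_0$, $x\in\mathbb R^d$ and $f\in\mathcal C(q,\alpha)$.*

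1. *Almost surely,*
$$\limsup_{N\to\infty}\Big|\frac1N\sum_{n=1}^Nf(\overline X_n(x))-\int f\,d\mu\Big|\le Ch^\kappa .$$

2. *Every invariant probability measure $\overline\mu$ of the scheme satisfies*
$$\Big|\int f\,d\overline\mu-\int f\,d\mu\Big|\le Ch^\kappa .$$

3. *For every $N\ge1$,*
$$E\Big|\frac1N\sum_{n=1}^Nf(\overline X_n(x))-\int f\,d\mu\Big|^2\le C\langle x\rangle^s\Big(h^{2\kappa}+\frac1{Nh}\Big).$$

For instance, every invariant law of the three-point scheme (3) satisfies

$$\mathcal W_1(\overline\mu,\mu)+\sup_{A\text{ convex Borel}}|\overline\mu(A)-\mu(A)|\le Ch^2,$$

where $\mathcal W_1$ is the Wasserstein distance. The exponent 2 cannot be improved, by the Ornstein–Uhlenbeck example of [22, Section 2.5].

Theorem 3.2 comes from an expansion to all orders.

**Theorem 3.3** *Suppose (H1), (H2), (H3), and consider a smooth scheme. There are Schwartz functions $p_0=p,\,p_1,\,p_2,\dots$, independent of $h$, with the following property. Put $p^{h,m}=\sum_{i<m}h^{i/2}p_i$. For each $q$ there is $\lambda>0$, and for each $\alpha$ and $m\ge1$ there are $h_0,C,s>0$, such that*

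$$\Big|Ef(\overline X_n(x))-\int f\,p^{h,m}dx\Big|\le C\langle x\rangle^s\big(e^{-\lambda nh}+h^{m/2}\big) \tag{6}$$

*for all $h\le h_0$, $n\ge0$, $x\in\mathbb R^d$ and $f\in\mathcal C(q,\alpha)$.*

*Statements 1 and 2 of Theorem 3.2 hold with $p^{h,m}$ and $h^{m/2}$ in place of $\mu$ and $h^\kappa$. If the scheme is of order $\kappa$, then $p_1=\dots=p_{2\kappa-1}=0$.*

In particular, Romberg extrapolation is justified for these test functions and for discrete increments.

The central step is a local limit theorem at every polynomial scale. It is essential that the time $T_0$ below does not depend on the exponent $K$.

**Theorem 3.4** *Suppose (H1), (H2), (H3), and consider a smooth scheme. For each compact set $\mathcal K$ and each $\eta>0$, there is $T_0$ such that, for all $T\ge T_0$ and all $K\ge1$,*

$$\limsup_{h\to0}\ \sup_{x\in\mathcal K}\big\|\mathcal L(\overline X_{\lfloor T/h\rfloor}(x))*\gamma_{h^K}-\mu\big\|\le\eta .$$

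**Remarks.** Three restrictions in Theorem 3.2 cannot simply be dropped.

(a) Some regularity of $f$ is needed. The three-point scheme stays in a countable set, whose indicator gives an error equal to 1.

(b) Second-order schemes are defined in [22] by moment conditions alone, whereas we also ask for smoothness. Rounding each step to $h^3\mathbb Z^d$ preserves those moment conditions. But the $\frac12$-Hölder function $\mathrm{dist}(\cdot,h^3\mathbb Z^d)^{1/2}$ then gives an error of order $h^{3/2}$.

(c) The result is false on the circle $\mathbb R/\mathbb Z$. If $b=0$, $\sigma=1$ and $1/\sqrt{3h}$ is an integer, the three-point scheme has an invariant law carried by a lattice of mesh $\sqrt{3h}$.

## 4 Lie Brackets along the Trajectories

Put $V_0=b-\frac12\sum_j\partial\sigma_j\,\sigma_j$ and $V_j=\sigma_j$ for $j\ge1$. A *bracket of length $l$* is a field $[V_{j_1},[V_{j_2},\dots,V_{j_l}]\dots]$. Its *weight* is $l$ plus the number of indices equal to $0$.

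Let $\mathfrak g_k$ be the real span of the brackets of length at least $k$. Then $\mathfrak g=\mathfrak g_1$ is a Lie algebra, $\mathfrak g_k$ is an ideal, and $\mathfrak g/\mathfrak g_k$ is nilpotent and finite-dimensional.

Let $J_t$ be the Jacobian matrix of $x\mapsto X_t(x)$, and let $Y_V(t)=J_t^{-1}V(X_t)$. Define

$$g_T(x)=\mathbb P\big(\text{for every }k,\text{ the }Y_V(t),\ V\in\mathfrak g_k,\ 0\le t\le T,\text{ span }\mathbb R^d\big).$$

**Proposition 4.1** *As $T\to\infty$, $g_T\to1$ uniformly on compact sets.*

### 4.1 A deterministic Lemma

Let $\mathcal G$ be the semigroup generated by the maps $e^{tV_0}$, $t\ge0$, and $e^{\sigma z}$, $z\in\mathbb R^r$. Write $\varphi^*V=(D\varphi)^{-1}V\circ\varphi$.

**Lemma 4.2** *For all $k$ and $x$, the space $E_x=\mathrm{span}\{\varphi^*V(x):\varphi\in\mathcal G,\ V\in\mathfrak g_k\}$ is $\mathbb R^d$.*

**First step: $E$ is an involutive bundle.** For $\varphi\in\mathcal G$ we have $D\varphi(x)^{-1}E_{\varphi(x)}\subset E_x$. The maps $e^{\sigma z}$ generate a group contained in $\mathcal G$. Its orbits are open by (H2), so it is transitive. Hence $\dim E_x$ is constant and the inclusions are equalities. Thus $E$ is a smooth subbundle, invariant under $\mathcal G$.

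Let $\Gamma$ be the space of its smooth sections. The fields $A$ with $[A,\Gamma]\subset\Gamma$ form a Lie algebra. It contains each $V_j$, as one sees by differentiating the invariance, and it is stable under each $\varphi^*$. So it contains $\mathfrak g$ and the fields which span $E$. Therefore

$$[\mathfrak g,\Gamma]\subset\Gamma,\qquad[\Gamma,\Gamma]\subset\Gamma .$$

**Second step: a linear form on $\mathfrak g$.** Suppose that $E_x\neq\mathbb R^d$. Let $\mathfrak n=\mathfrak g/\mathfrak g_k$, and let $\mathfrak h_x$ be the kernel of the map $\mathfrak n\to\mathbb R^d/E_x$ induced by $V\mapsto V(x)$. This map is onto by (H2), so $\mathfrak h_x\ne\mathfrak n$.

The space $\mathfrak h_x$ is a subalgebra. Indeed, if $V(x),V'(x)\in E_x$, choose $A,A'\in\Gamma$ with the same values at $x$. Then

$$[V,V']=[V-A,V'-A']+[V,A']+[A,V']-[A,A'].$$

The first term vanishes at $x$, and the others belong to $\Gamma$.

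In a nilpotent Lie algebra, a subalgebra $\mathfrak h$ with $\mathfrak h+[\mathfrak n,\mathfrak n]=\mathfrak n$ is all of $\mathfrak n$, by induction along the lower central series. Hence $\mathfrak h_x+[\mathfrak n,\mathfrak n]\ne\mathfrak n$.

This last space does not depend on $x$. To see it, let $A=\sigma z$, and consider the linear maps $l_t(V)=(e^{tA})^*V(x)\bmod E_x$ on $\mathfrak n$. They satisfy $\dot l_t=l_t\circ\mathrm{ad}A$, so $l_t=l_0\circ e^{t\,\mathrm{ad}A}$. Taking kernels gives $\mathfrak h_{e^{tA}(x)}=e^{-t\,\mathrm{ad}A}\mathfrak h_x$. Now $e^{-t\,\mathrm{ad}A}$ is the identity modulo $[\mathfrak n,\mathfrak n]$, and transitivity proves the claim.

So there is a nonzero linear form $c$ on $\mathfrak g$ which vanishes on $[\mathfrak g,\mathfrak g]$, and on every $V\in\mathfrak g$ having a zero.

**Third step: contradiction.** By (H2), the formula $\omega_x(V(x))=c(V)$ defines a smooth nonzero 1-form on $\mathbb R^d$, and the numbers $c(V_1),\dots,c(V_r)$ are not all zero. For $V,V'\in\mathfrak g$ we have $d\omega(V,V')=-c([V,V'])=0$. Since $\mathbb R^d$ is simply connected, $\omega=d\psi$ for a smooth function $\psi$. The Stratonovich chain rule gives

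$$\psi(X_t)=\psi(x)+c(V_0)\,t+\sum_{j=1}^rc(V_j)W^j_t .$$

These variables are not tight as $t\to\infty$, which contradicts (4). $\square$

### 4.2 Proof of Proposition 4.1

Let $N^k_T$ be the random space of vectors orthogonal to all $Y_V(t)$, $V\in\mathfrak g_k$, $t\le T$. It decreases with $T$ and increases with $k$.

**First step: fixed $k$.** We use the support theorem [20], localized, for the pair $(X,J)$. With positive probability, this pair is as close as we wish to the solution obtained by replacing $dW$ by a given piecewise constant control. Such solutions approximate $(\varphi(x),D\varphi(x))$ for every $\varphi\in\mathcal G$, because $e^{tV_0+\sigma z}\to e^{\sigma z}$ locally in $C^1$ as $t\downarrow0$.

By Lemma 4.2, for each $x$ and each unit vector $\xi$, there are therefore $t$ and $V\in\mathfrak g_k$ with $\mathbb P(\xi\cdot Y_V(t)\ne0)>0$. This probability is lower semicontinuous in $(x,\xi)$. By compactness there are $T_1,c>0$ such that $\mathbb P(\xi\notin N^k_{T_1})\ge c$ whenever $|x|\le1$ and $|\xi|=1$.

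Let $S$ be a stopping time with $|X_S|\le1$. If $N_S^k\ne\{0\}$, choose measurably a nonzero $\xi$ in it, and apply this bound at $X_S$ to the direction of $(J_S^{-1})^*\xi$. By the strong Markov property, $\dim N^k_{S+T_1}<\dim N^k_S$ with conditional probability at least $c$. By recurrence, $N^k_T=\{0\}$ for large $T$, almost surely, from every starting point.

**Second step: all $k$ at once.** Fix $x$. The spaces $\{V(x):V\in\mathfrak g_k\}$ decrease with $k$, so they are constant for $k\ge k_0(x)$. Let $k\ge k_0(x)$, let $\xi\in N_T^{k+1}$, and let $V$ be a bracket of length at least $k$. We have

$$Y_V(t)=V(x)+\int_0^tY_{[V_0,V]}(s)\,ds+\sum_j\int_0^tY_{[V_j,V]}(s)\circ dW^j_s .$$

The vector $\xi$ is orthogonal to $V(x)$ and to all the integrands on $[0,T]$. Although $\xi$ is not adapted, it is also orthogonal to the integrals, which are almost sure limits of trapezoidal sums along a subsequence.

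Hence $N_T^{k+1}=N^k_T$ almost surely. It follows that $g_T(x)=\mathbb P(N_T^{k_0(x)}=\{0\})$, which increases to 1.

**Third step: uniformity.** The Markov property gives $g_{T+1}\ge\Pi_1g_T$. The functions $\Pi_1g_T$ are continuous and increase to 1, so Dini's theorem applies. $\square$

## 5 Proof of Theorem 3.4

### Preliminaries

Let $\chi\in C_c^\infty$ be equal to 1 on a ball $B$, to be chosen in Section 5.3. The *truncated scheme* uses the map $id+\chi(\Phi-id)$ if $\chi(\Phi-id)$ has Lipschitz constant at most $1/2$, and the identity otherwise. By (S1), (S2) and the Sobolev inequality, the second case has probability $O(h^N)$ for every $N$.

Until the end of Section 5.2, $\Phi$ denotes the truncated map, $b$ and $\sigma$ denote $\chi b$ and $\chi\sigma$, and brackets are formed from these coefficients. Thus $\Phi$ is a diffeomorphism, equal to the identity outside a fixed ball, and

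$$\Phi=id+\varepsilon\sigma U+hR_h .$$

Each norm $\|R_h\|_{C^j}$ is bounded in every $L^q$, and $ER_h\to b$ in every $C^j$.

Put $G_i=\Phi_i\circ\dots\circ\Phi_1$. Then

$$G_i-id=\sum_{n\le i}\Big[\varepsilon\,\sigma(G_{n-1})U_n+h(R_{h,n}-ER_h)(G_{n-1})+h(ER_h)(G_{n-1})\Big]. \tag{7}$$

Differentiate in $x$, apply the Burkholder and Gronwall inequalities inductively on the order of the derivative, and then apply the Sobolev inequality. This gives the usual flow estimate: for all $j,q$ and $ih\le T$,

$$\big\|\,\|G_i-id\|_{C^j}\big\|_{L^q}\le C_{j,q,T}\sqrt{ih}. \tag{8}$$

Below, $h$ tends to 0 along a sequence. Unless a norm is specified, estimates on maps hold in every $C^j$.

### Plan of the proof

1. Lemma 5.1 shows that, during a short time window, the law of the scheme becomes almost invariant under a very small displacement along any given bracket.
2. Lemma 5.2 combines several windows to get displacements in all directions, at all scales from $h^K$ to $h^{1/12}$.
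3. Proposition 4.1 provides the windows, and the ordinary weak error handles the larger scales.

### 5.1 First Lemma

**Lemma 5.1** *Let $0<\rho\le\tau\to0$ with $\varepsilon=o(\rho^2)$, and let $M=\lfloor\tau/h\rfloor$. Let $\nu_0$ be the convolution of $\gamma_{h^{K+1}}$ with a probability measure, possibly depending on $h$, carried by a fixed ball. Let $\nu_i$ be the law after $i$ steps from $\nu_0$. Let $V$ be a bracket of length at least 2 and of weight $w$.*

*Along a subsequence, there are deterministic indices $0\le i<M$ and diffeomorphisms $g=id+\rho^wV_h$, with $V_h\to V$, such that*

$$\|g_*\nu_i-\nu_i\|\le C\sqrt{\tau\log(1/h)} .$$

**First step: entropy.** Let $H$ be the differential entropy, and put

$$H_i=H(\nu_i)-E\int\log\det DG_i\,d\nu_0 .$$

For a diffeomorphism $G$ we have $H(G_*\nu)=H(\nu)+\int\log\det DG\,d\nu$. Also $\nu_{i+\ell}=E\,(G_\ell)_*\nu_i$. Hence, with $\mathrm{KL}$ the relative entropy,

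$$E\,\mathrm{KL}\big((G_\ell)_*\nu_i\,\big|\,\nu_{i+\ell}\big)=H_{i+\ell}-H_i . \tag{9}$$

In particular $H_i$ is nondecreasing.

The second moments of the $\nu_i$ are bounded, so $H(\nu_i)\le C$. Moreover $H(\nu_0)\ge H(\gamma_{h^{K+1}})\ge-C\log(1/h)$. Finally $|E\log\det D\Phi(x)|\le Ch$, since $EU=0$. So all the entropies are finite, and

$$H_M-H_0\le C\log(1/h). \tag{10}$$

Put $\hat\nu_i=\nu_i$ for $0\le i<M$, and $\hat\nu_i=0$ for other $i\in\mathbb Z$. For a diffeomorphism $g$ and $\ell\in\mathbb Z$, define

$$\Delta(g,\ell)=\frac1M\sum_{i\in\mathbb Z}\|g_*\hat\nu_i-\hat\nu_{i+\ell}\| .$$

Then

$$\Delta(g\circ g',\ell+\ell')\le\Delta(g,\ell)+\Delta(g',\ell'),\qquad\Delta(g^{-1},-\ell)=\Delta(g,\ell). \tag{11}$$

The sum of (9) over $0\le i<M-\ell$ is at most $\ell(H_M-H_0)$. The boundary terms contribute $2\ell/M$ to $\Delta$. Put $\Lambda=\sqrt{\log(1/h)/\tau}$. By (10) and the Pinsker and Cauchy–Schwarz inequalities,

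$$E\,\Delta(G_\ell,\ell)\le C\sqrt{\ell h}\,\Lambda,\qquad1\le\ell\le M. \tag{12}$$

**Second step: commutators.** Call a deterministic sequence $(g_h)$ *admissible* if $\Delta(g_h,\ell_h)=O(\rho\Lambda)$ for some integers $\ell_h$. By (11), admissible sequences form a group. For a commutator of two of them, one may take $\ell_h=0$.

Let $\mathcal V_w$ be the set of limits of $\rho^{-w}(g_h-id)$, with $(g_h)$ admissible. It is an additive group. If $g=id+\rho^wA_h$ and $g'=id+\rho^{w'}A'_h$, with $A_h\to A$ and $A_h'\to A'$, then

$$g'\circ g-g\circ g'=\rho^{w'}(A'_h\circ g-A'_h)-\rho^w(A_h\circ g'-A_h)=\rho^{w+w'}\big([A,A']+o(1)\big).$$

Composing on the right with $(g\circ g')^{-1}$ gives

$$[\mathcal V_w,\mathcal V_{w'}]\subset\mathcal V_{w+w'} . \tag{13}$$

We shall prove that, along a subsequence,

$$\sigma z\in\mathcal V_1\quad(z\in\mathbb R^r),\qquad V_0\in\mathcal V_2 . \tag{14}$$

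This suffices. By (13), $V$ is then obtained from a commutator $g$, for which $\Delta(g,0)=O(\rho\Lambda)$. One of the $M$ terms averaged in $\Delta(g,0)$ is therefore $O(\rho\Lambda)$, and $\rho\Lambda\le\sqrt{\tau\log(1/h)}$.

**Third step: the diffusion fields.** Let $z\in\mathbb R^r$ and $Q\in\mathbb R^{r\times r}$ be bounded as $h\to0$, and let $c\in\mathbb R$. We say that a sequence of maps has *type* $(z,Q,c)$ if it equals

$$id+\rho\,\sigma z+\rho^2\Big(\sum_{j,k}Q^{jk}\partial\sigma_k\,\sigma_j+c\,b\Big)+o(\rho^2).$$

Type $(z,Q,c)$ followed by type $(z',Q',c')$ gives type $(z+z',\,Q+Q'+zz'^*,\,c+c')$. So the *defect* $Q+Q^*-zz^*$ is additive. The map $e^{\rho\sigma z}$ has type $(z,\frac12zz^*,0)$, with zero defect.

By (S1), the support of $U$ contains a basis of $\mathbb R^r$. Fixed small neighbourhoods of these basis vectors have positive probability. Apply Markov's inequality to (12) with $\ell=1$, and to all the norms $\|R_h\|_{C^j}$, with exceptional probabilities of small sum. We find realizations $\varphi_1,\dots,\varphi_r$ of $\Phi$ such that

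$$\varphi_j=id+\varepsilon\sigma u_j+O(\varepsilon^2),\qquad\Delta(\varphi_j,1)=O(\varepsilon\Lambda),$$

where the matrix $(u_1,\dots,u_r)$ and its inverse are bounded.

Given a bounded sequence $z$, write $z=\sum_j t_ju_j$ and put $n_j=\lfloor\rho t_j/\varepsilon\rfloor$. The error bound for Euler's method for an ordinary differential equation gives, for either sign of $n_j$,

$$\varphi_j^{\,n_j}=e^{\rho t_j\sigma u_j}+O(\varepsilon).$$

Recall that $\varepsilon=o(\rho^2)$. So $\varphi[z]=\varphi_r^{\,n_r}\circ\dots\circ\varphi_1^{\,n_1}$ has a type $(z,Q,0)$ with zero defect. It is admissible by (11), since $n_j=O(\rho/\varepsilon)$. In particular $\sigma z\in\mathcal V_1$ for fixed $z$.

**Fourth step: the drift.** Let $\ell=\lfloor\rho^2/h\rfloor$, which tends to infinity, and put

$$z=\frac\varepsilon\rho\sum_{n\le\ell}U_n,\qquad Q=\frac{\varepsilon^2}{\rho^2}\sum_{n<n'\le\ell}U_nU_{n'}^* .$$

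Both are bounded in $L^2$. By the law of large numbers, $Q+Q^*-zz^*\to-Id$ in probability.

Inserting (8) into (7) gives $G_i=id+\varepsilon\sigma\sum_{n\le i}U_n+O(\rho^2)$ in every $L^q$, for $i\le\ell$. We insert this into (7) again, with $i=\ell$. By Burkholder's inequality, the three sums are respectively

$$\rho\sigma z+\rho^2\sum_{j,k}Q^{jk}\partial\sigma_k\,\sigma_j+O_P(\rho^3),\qquad O_P(\varepsilon\rho),\qquad\rho^2b+o_P(\rho^2).$$

Using (12), we can thus choose realizations $G$ of $G_\ell$ which are admissible, and of type $(z,Q,1)$ with defect $-Id+o(1)$.

Then $\varphi[-z]\circ G$ is admissible, of type $(0,Q',1)$ with $Q'+Q'^*\to-Id$. Along a subsequence $Q'$ converges. Hence $\mathcal V_2$ contains $V_0+\sum_{j<k}c_{jk}[\sigma_j,\sigma_k]$ for some real numbers $c_{jk}$. Each $[\sigma_j,c_{jk}\sigma_k]$ belongs to $\mathcal V_2$ by (13), so $V_0\in\mathcal V_2$. This proves (14). $\square$

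### 5.2 Second Lemma

Fix brackets $V^1,\dots,V^m$ of lengths greater than $4(K+1)$, with weights $w_1,\dots,w_m$. Put

$$\beta=\frac1{12\max_aw_a},\qquad\tau=h^\beta,\qquad M=\lfloor\tau/h\rfloor .$$

**Lemma 5.2** *Let $x_h$ be bounded. Let $F_0,\dots,F_m$ be deterministic diffeomorphisms, depending on $h$, with $\|F_a-id\|_{C^2}\le C$. Put*

$$y_a=F_{a-1}\circ\dots\circ F_0(x_h),\qquad e_a=D(F_m\circ\dots\circ F_a)(y_a)\,V^a(y_a),$$

*and suppose $\sum_{a=1}^me_ae_a^*\ge C^{-1}Id$. Let $\Xi_1,\dots,\Xi_m$ be independent copies of $G_M$, and let*

$$Y=F_m\circ\Xi_m\circ\dots\circ F_1\circ\Xi_1\circ F_0(x_h).$$

*Then $\|\mathcal L(Y)*(\gamma_{h^K}-\gamma_{h^{1/12}})\|\to0$.*

Since the sequences are arbitrary, the convergence is uniform over data satisfying given bounds.

**First step: reduction to translations.** Choose $0<\theta<\beta/4$ such that $(K-\frac1{12})/\theta$ is an integer. It is enough to compare the scales

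$$\delta=h^s\quad\text{and}\quad\delta'=h^{s+\theta},\qquad\tfrac1{12}\le s\le K-\theta,$$

and to do so along a subsequence of any given sequence.

Let $\nu=\mathcal L(Y)*\gamma_{\delta'}$. We shall find a subsequence along which

$$\|\nu(\cdot-v_h)-\nu\|\to0\quad\text{for all deterministic }v_h=O(\delta). \tag{15}$$

Since $\mathcal L(Y)*\gamma_\delta=\nu*\gamma_{\delta''}$ with $\delta''\le\delta$, dominated convergence then gives $\|\mathcal L(Y)*\gamma_\delta-\nu\|\to0$.

We use the elementary inequality

$$\|(\mathcal L(Z)-\mathcal L(Z'))*\gamma_{\delta'}\|\le E\min(2,|Z-Z'|/\delta'). \tag{16}$$

**Second step: one window.** Fix $a$, and define $\rho$ by $\rho^{w_a}=h^{s+2\theta}$. Then $\rho\le\tau$. Also $\varepsilon=o(\rho^2)$, because $(s+2\theta)/w_a<1/4$.

Add an independent variable of law $\gamma_{h^{K+1}}$ to the argument of $\Xi_a$, and call $Y'$ the resulting final position. By (8), $Y'-Y=O_P(h^{K+1})$.

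Apply Lemma 5.1 to $V^a$ and the steps of $\Xi_a$. It gives an index $i$ and a map $g=id+h^{s+2\theta}V^a_h$. Write $Y'=\Psi(Z)$, where $Z$ is the position after $i$ steps of $\Xi_a$, and $\Psi$ is the composition of all later maps. Note that $\Psi$ is independent of $Z$. Define the deterministic vector

$$\tilde e_a=D(F_m\circ\dots\circ F_a)(y_a)\,V_h^a(y_a)=e_a+o(1).$$

By (8), we have $Z=y_a+O_P(\sqrt\tau)$, $\|\Psi-id\|_{C^2}=O_P(1)$, and

$$D\Psi(Z)\,V^a_h(Z)=\tilde e_a+O_P(\sqrt\tau).$$

Let $c=O(\delta)$ be a real sequence, and let $j=\lfloor c\,h^{-s-2\theta}\rfloor=O(h^{-2\theta})$. By independence and Lemma 5.1,

$$\|\mathcal L(\Psi(g^j(Z)))-\mathcal L(Y')\|\le C|j|\,h^{\beta/2}\sqrt{\log(1/h)}\to0 .$$

On the other hand, $g^j=id+c\,V^a_h+O(h^{s+2\theta}+\delta^2)$ uniformly. Therefore

$$\Psi(g^j(Z))=Y+c\,\tilde e_a+O_P\big(h^{K+1}+h^{s+2\theta}+\delta^2+\delta h^{\beta/2}\big).$$

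The remainder is $o_P(\delta')$. By (16), we obtain (15) for $v_h=c\,\tilde e_a$.

**Third step: all windows.** Extract a subsequence which works for every $a$; it does not depend on the sequences $c$. For small $h$, we have $\sum_a\tilde e_a\tilde e_a^*\ge(2C)^{-1}Id$. Any $v_h=O(\delta)$ is thus a sum $\sum_ac_a\tilde e_a$ with $c_a=O(\delta)$. The triangle inequality gives (15). $\square$

### 5.3 End of the proof of Theorem 3.4

We return to the original scheme, and put $n=\lfloor T/h\rfloor$.

**First step: small scales.** We claim that, if $x_h\to x$,

$$\limsup_{h\to0}\|\mathcal L(\overline X_n(x_h))*(\gamma_{h^K}-\gamma_{h^{1/12}})\|\le2(1-g_T(x)). \tag{17}$$

Let $\eta'>0$. There are countably many brackets, and the processes $Y_V$ are continuous. So we can choose brackets $V^1,\dots,V^m$ of lengths greater than $4(K+1)$, and times $0<t_1<\dots<t_m<T$, such that the vectors

$$J_TJ_{t_a}^{-1}V^a(X_{t_a}),\qquad1\le a\le m, \tag{18}$$

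span $\mathbb R^d$ with probability at least $g_T(x)-\eta'$. Choose the open ball $B$ so that $X$ stays in it until time $T$ with probability at least $1-\eta'$. On that event, truncation does not change (18).

The truncated scheme and its Jacobian matrix $\overline J$ form a Markov chain. The means and covariances of its increments, divided by $h$, converge locally uniformly to the coefficients of the truncated pair $(X,J)$. Its third moments are locally $O(h^{3/2})$. By the diffusion approximation theorem [21, Theorem 11.2.3], it converges in law to that pair, as a process. In particular, the original and truncated schemes agree until step $n$ with probability at least $1-\eta'-o(1)$.

In the truncated scheme, let $\Xi_a$ be the composition of the $M$ steps following step $n_a=\lfloor t_a/h\rfloor$. Let $F_0,\dots,F_m$ be the compositions of the remaining stretches. They are independent of the $\Xi_a$.

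By (8), $\|F_a-id\|_{C^2}=O_P(1)$ and $\|\Xi_a-id\|_{C^1}=o_P(1)$. Hence the vectors $e_a$ of Lemma 5.2 differ by $o_P(1)$ from $\overline J_n\overline J_{n_a}^{-1}V^a(\overline X_{n_a})$. They converge jointly in law to the truncated version of (18).

For $C$ large, the hypotheses of Lemma 5.2 therefore hold with probability at least $g_T(x)-3\eta'-o(1)$. We condition on the $F_a$ and apply that Lemma. This gives (17) up to a multiple of $\eta'$, and $\eta'$ is arbitrary.

**Second step: large scales.** Taylor's formula and (S1)–(S3) give

$$|Pu(x)-\Pi_hu(x)|\le Ch^{3/2}\langle x\rangle^3\|u\|_{C^3}.$$

By (H1), $\|\Pi_tu\|_{C^3}\le C_T\|u\|_{C^3}$ for $t\le T$. Telescoping and using (5), we get $|P^nu-\Pi_{nh}u|\le C\sqrt h\,\|u\|_{C^3}$ on $\mathcal K$.

Take $u=f*\gamma_{h^{1/12}}$ with $|f|\le1$, so that $\|u\|_{C^3}\le Ch^{-1/4}$. Uniformly for $x\in\mathcal K$,

$$\|\mathcal L(\overline X_n(x))*\gamma_{h^{1/12}}-\mu\|\le C_Th^{1/4}+\|\delta_x\Pi_{nh}-\mu\|+\|\mu*\gamma_{h^{1/12}}-\mu\| .$$

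The last term tends to 0, because $\mu$ has a density.

By (4), (17) and compactness, the upper limit in Theorem 3.4 is at most

$$2\sup_{\mathcal K}(1-g_T)+C_{\mathcal K}e^{-cT}.$$

This does not depend on $K$, and tends to 0 as $T\to\infty$ by Proposition 4.1. $\square$

## 6 Proof of Theorem 3.3

In this Section we construct the $p_i$ and prove (6). The assertion on time averages and invariant laws is proved in Section 7. The classes $\mathcal C(q,\alpha)$ increase with $q$, so we take $q\ge2$ even. The Schwartz space is denoted by $\mathcal S$.

### 6.1 Almost invariant densities

**Lemma 6.1** *One has $p\in\mathcal S$. If $u\in\mathcal S$ and $\int u=0$, then $v=\int_0^\infty u\Pi_t\,dt$ belongs to $\mathcal S$, has integral zero, and solves $L^*v=-u$.*

**Proof.** By (4), the integral converges in every weighted norm. It has mass zero and solves the equation in the sense of distributions, so it is smooth by ellipticity.

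Rescale the ball $B_x=B(x,1/\langle x\rangle)$ to the unit ball. The operator $\langle x\rangle^{-2}L^*$ becomes uniformly elliptic, with coefficients bounded in each $C^j$ independently of $x$. Interior estimates give

$$|D^jv(x)|\le C_j\langle x\rangle^{j+d}\big(\|v\|_{L^1(B_x)}+\|u\|_{C^j(B_x)}\big),$$

which decreases faster than any power of $\langle x\rangle$. The same argument applies to $L^*p=0$. $\square$

The next Lemma expands one step on the side of densities, so that no derivative of the test function appears.

**Lemma 6.2** *For $v\in\mathcal S$ and $m\ge1$, one has $\big\|vP-\sum_{i<m}\varepsilon^iA_i^*v\big\|_q=O(\varepsilon^m)$.*

**Proof.** Write $\Phi^e$ for the map (2) with $e$ in place of $\varepsilon$. Put $N=2m+2$ and $a=\varepsilon^{-\omega}$, with $\omega>0$ small. Call a quantity *negligible* if it is $O(\varepsilon^j)$ for every $j$.

Let $\Omega$ be the event that $\partial_e\Phi^e(x)$, and its derivatives in $(e,x)$ up to order $N+1$, are bounded by $\varepsilon^{-1/2}$ on $[0,1]\times B(0,3a)$. By (S1), (S2) and the Sobolev inequality, their supremum is $O(a^s)$ in every $L^j$, with $s$ independent of $j$. If $\omega s\le1/4$, then $\mathbb P(\Omega^c)$ is negligible.

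Let $v_a$ be the product of $v$ with a cutoff at scale $a$, equal to 1 on $B(0,a)$ and supported in $B(0,2a)$. Then $v-v_a$ is negligible in $\mathcal S$.

On $\Omega$, put $\Psi_t=\Phi^{t\sqrt\varepsilon}$ for $0\le t\le\sqrt\varepsilon$. On $B(0,3a)$, the map $\partial_t\Psi_t$ and its derivatives up to order $N+1$ are bounded by 1. Thus $\Psi_t-id=O(\sqrt\varepsilon)$ in $C^{N+1}$, and $\Psi_t$ is a diffeomorphism of this ball onto its image. The density

$$(\Psi_t)_*v_a=(v_a/\det D\Psi_t)\circ\Psi_t^{-1}$$

is supported in $B(0,3a)$, and its $N$-th derivative in $t$ is bounded by a deterministic constant. Taylor's formula at $t=0$, evaluated at $t=\sqrt\varepsilon$, gives on $\Omega$

$$\Big\|\Phi_*v_a-\sum_{i<N}\varepsilon^i\mathcal A_i^*v_a\Big\|_q\le C\varepsilon^{N/2}a^{q+d},\qquad\mathcal A_if=\frac1{i!}\partial_e^i[f\circ\Phi^e]_{e=0}.$$

The coefficients are identified by integrating against a test function. The right side is $O(\varepsilon^m)$ if $\omega(q+d)\le1$.

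Now take expectations. By (S1), (S2) and the Cauchy–Schwarz inequality, removing $\Omega$ and the cutoff costs a negligible amount. Finally $E\mathcal A_i=A_i$, and the terms with $i\ge m$ are $O(\varepsilon^m)$. $\square$

Starting from $p_0=p$, define $p_n$ by Lemma 6.1 as the solution of

$$L^*p_n=-\sum_{j<n}A^*_{n+2-j}\,p_j .$$

The right side has integral zero, because $A_i1=0$ for $i\ge1$. Thus $p^{h,m}$ has integral 1, and Lemma 6.2 gives

$$\|p^{h,m}P-p^{h,m}\|_q=O(\varepsilon^{m+2}). \tag{19}$$

For a scheme of order $\kappa$, one has $A_i^*p=0$ for $3\le i\le2\kappa+1$. By induction, $p_1=\dots=p_{2\kappa-1}=0$.

### 6.2 An auxiliary chain

Given $T$ and $K\ge1$, let $(\widetilde X_n)$ use the same maps as $(\overline X_n)$, but receive an independent additive perturbation of law $\gamma_{h^K}$ after every $\lfloor T/h\rfloor$ steps. This chain serves only in the proof.

A perturbation multiplies the bound on $E\langle\cdot\rangle^s$ by $1+O(h)$. So (5) gives, for each even $s$ and small $h$,

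$$E\big[\langle\widetilde X_n\rangle^s\mid\widetilde X_i=x\big]\le C_s\langle x\rangle^s,\qquad n\ge i. \tag{20}$$

**Lemma 6.3** *There are $T,\lambda>0$, independent of $K$, such that for $h\le h_0(K)$ and all $n,x,y$,*

$$\|\mathcal L(\widetilde X_n(x))-\mathcal L(\widetilde X_n(y))\|_q\le Ce^{-\lambda nh}\big(\langle x\rangle^q+\langle y\rangle^q\big).$$

**Proof.** We follow [12]. Let $u=\langle\cdot\rangle^q$ and $Q(x,\cdot)=\mathcal L(\overline X_{\lfloor T/h\rfloor}(x))*\gamma_{h^K}$. By (5), $Qu\le\frac12u+C_1$ for all large $T$, with $C_1$ independent of $T$, $K$ and $h$.

By Theorem 3.4, we can fix $T$, independently of $K$, such that $\|Q(x,\cdot)-Q(y,\cdot)\|\le1$ whenever $u(x)+u(y)\le8C_1$ and $h\le h_0(K)$. Put

$$D(x,y)=\Big(2+\frac{u(x)+u(y)}{12C_1}\Big)1_{x\ne y},$$

and let $(X',Y')$ be a maximal coupling of $Q(x,\cdot)$ and $Q(y,\cdot)$, with $x\neq y$.

If $u(x)+u(y)\le8C_1$, then $\mathbb P(X'\ne Y')\le\frac12$, and $ED(X',Y')\le\frac32\le\frac34D(x,y)$. Otherwise $Qu(x)+Qu(y)\le\frac34(u(x)+u(y))$, which gives $ED(X',Y')\le\frac{15}{16}D(x,y)$.

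We iterate, and use (5) for the last incomplete block. The Lemma follows with $\lambda=T^{-1}\log\frac{16}{15}$. $\square$

### 6.3 End of the proof of (6)

Put

$$n_0=\Big\lceil\frac{m\log(1/h)}{2\lambda h}\Big\rceil,\qquad\delta=h^{m/(2\alpha)} .$$

Then $e^{-\lambda n_0h}\le h^{m/2}$. It suffices to prove (6) for $n\le n_0$. For larger $n$, apply the Markov property at step $n-n_0$, together with (5).

**First step: the two chains are close.** By (S2), $\|D_xR(\varepsilon,x)\|_{L^2}\le C+C\varepsilon\langle x\rangle^{s}$ for some $s$. This is bounded on the ball $B(0,h^{-\omega})$ if $\omega>0$ is small. For $x,y$ in this ball, since $EU=0$,

$$E|\Phi(x)-\Phi(y)|^2\le(1+C_2h)|x-y|^2 .$$

Start both chains at $x$, and let $\zeta$ be the first step at which one of them is outside the ball. By induction, for $n\le n_0$,

$$E\big[|\overline X_n-\widetilde X_n|^21_{\zeta\ge n}\big]\le d\,n\,h^{2K}e^{C_2nh}\le Ch^{2K-2-C_2m/(2\lambda)} .$$

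Neither $C_2$ nor $\lambda$ depends on $K$. We can therefore fix $K\ge(m+3)/2$ so large that the right side is $O(\delta^2h^m)$.

By (5), (20) and Markov's inequality, $\mathbb P(\zeta<n_0)\le Cn_0h^{\omega s}\langle x\rangle^s$ for every even $s$. For $s$ large, it follows that

$$\mathbb P(|\overline X_n-\widetilde X_n|\ge\delta)\le C\langle x\rangle^sh^m .$$

After increasing $s$, the Cauchy–Schwarz inequality gives

$$Ef^-_\delta(\widetilde X_n)-C\langle x\rangle^sh^{m/2}\le Ef(\overline X_n)\le Ef^+_\delta(\widetilde X_n)+C\langle x\rangle^sh^{m/2}. \tag{21}$$

**Second step: the law of the auxiliary chain.** Let $\pi=p^{h,m+1}$. Both $\|\pi P-\pi\|_q$ and $\|\pi*\gamma_{h^K}-\pi\|_q$ are $O(\varepsilon^{m+3})$, by (19) and the choice of $K$. Telescoping with (20), we get

$$\Big\|\int\mathcal L(\widetilde X_n(y))\,\pi(y)\,dy-\pi\Big\|_q\le Cn_0\,\varepsilon^{m+3}\le C\varepsilon^m .$$

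Now integrate Lemma 6.3 in $y$ against $\pi$, which has mass 1 and bounded $\|\cdot\|_q$ norm. Since $\|\pi-p^{h,m}\|_q=O(\varepsilon^m)$, we obtain

$$\|\mathcal L(\widetilde X_n(x))-p^{h,m}\|_q\le C\langle x\rangle^qe^{-\lambda nh}+Ch^{m/2}. \tag{22}$$

Finally, $|f^\pm_\delta|\le C\langle\cdot\rangle^q$. Since the $p_i$ decrease rapidly,

$$\int|f_\delta^\pm-f|\,|p^{h,m}|\,dx\le C\delta^\alpha=Ch^{m/2}.$$

Together with (21) and (22), this proves (6). $\square$

## 7 Proof of Theorem 3.2

We prove statements 1 and 2 with $p^{h,m}$ and $h^{m/2}$, which also completes Theorem 3.3. For a scheme of order $\kappa$, the choice $m=2\kappa$ gives $p^{h,m}=p$. We take the exponent $s$ in (6) even.

**Invariant laws.** Integrate (6) against $\overline\mu$, use Proposition 3.1, and let $n\to\infty$.

**Almost sure averages.** Write $S_N\phi=\frac1N\sum_{j=1}^N\phi(\overline X_j)$. Let $\phi$ be $f$ or $\langle\cdot\rangle^s$, and fix $n\geq1$. Along each residue class of $j$ modulo $n$, the variables $\phi(\overline X_{j+n})-P^n\phi(\overline X_j)$ are martingale differences. They are bounded in $L^2$ by (5). Also $\phi(\overline X_j)/j\to0$ almost surely, by the Borel–Cantelli lemma. Hence

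$$S_N\phi-S_N(P^n\phi)\to0\quad\text{a.s.}$$

First take $\phi=\langle\cdot\rangle^s$, and $n$ such that $P^n\phi\le\frac12\phi+C_s$. This gives $\limsup_NS_N\langle\cdot\rangle^s\le2C_s$.

Then take $\phi=f$, and $n$ such that $e^{-\lambda nh}\le h^{m/2}$. By (6), almost surely,

$$\limsup_N\Big|S_Nf-\int f\,p^{h,m}dx\Big|\le Ch^{m/2}\limsup_NS_N\langle\cdot\rangle^s\le C'h^{m/2}.$$

**Mean square error.** Put $\tilde f=f-\int f\,p^{h,4\kappa}dx$. By (6), (5) and the Markov property,

$$|E\,\tilde f(\overline X_i)\tilde f(\overline X_j)|\le C\langle x\rangle^{q+s}\big(e^{-\lambda|i-j|h}+h^{2\kappa}\big).$$

Summing over $i$ and $j$ gives $E(S_N\tilde f)^2\le C\langle x\rangle^{q+s}\big((Nh)^{-1}+h^{2\kappa}\big)$. It remains to note that $\|p^{h,4\kappa}-p\|_q=O(h^\kappa)$. $\square$

## 8 Conclusion

Under (H1)–(H3), a smooth scheme with discrete increments approximates the invariant law with its full weak order, in Wasserstein distance and uniformly on convex sets. For a second-order scheme, a root mean square error $\eta$ on the probability of a convex set is reached with $h$ of order $\eta^{1/2}$ and $N$ of order $\eta^{-5/2}$.

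Two questions are left open. Our constants are not explicit, because Proposition 4.1 and Theorem 3.4 use compactness. We also do not prove that the invariant law of the scheme is unique. Theorem 3.3 shows only that any two invariant laws agree on $\mathcal C(q,\alpha)$ up to every power of $h$.

## References

[1] A. ABDULLE, G. VILMART & K. C. ZYGALAKIS: High order numerical approximation of the invariant measure of ergodic SDEs, SIAM J. Numer. Anal. 52, 2014.

[2] V. BALLY & C. REY: Approximation of Markov semigroups in total variation distance, Electron. J. Probab. 21, 2016.

[3] V. BALLY & D. TALAY: The law of the Euler scheme for stochastic differential equations I, Probab. Theory Related Fields 104, 1996.

[4] T. BÉNARD & Z. ZHANG: Rigidity and equidistribution of random walks by diffeomorphisms near the conservative regime, arXiv:2605.27008.

[5] I. BENJAMINI, H. DUMINIL-COPIN, G. KOZMA & A. YADIN: Disorder, entropy and harmonic functions, Ann. Probab. 43, 2015.

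[6] R. N. BHATTACHARYA & R. RANGA RAO: *Normal Approximation and Asymptotic Expansions*, Wiley, 1976.

[7] X. CHENG, P. L. BARTLETT & M. I. JORDAN: Quantitative weak convergence for discrete stochastic processes, arXiv:1902.00832.

[8] X. CHENG, D. YIN, P. L. BARTLETT & M. I. JORDAN: Stochastic gradient and Langevin processes, Proceedings of ICML, 2020.

[9] C. M. DAWSON & M. A. NIELSEN: The Solovay–Kitaev algorithm, Quantum Inf. Comput. 6, 2006.

[10] A. DEBUSSCHE & E. FAOU: Weak backward error analysis for SDEs, SIAM J. Numer. Anal. 50, 2012.

[11] D. DOLGOPYAT & K. FERNANDO: An error term in the Central Limit Theorem for sums of discrete random variables, Int. Math. Res. Not., 2023.

[12] M. HAIRER & J. C. MATTINGLY: Yet another look at Harris' ergodic theorem for Markov chains, *Seminar on Stochastic Analysis, Random Fields and Applications VI*, Birkhäuser, 2011.

[13] L. HÖRMANDER: Hypoelliptic second order differential equations, Acta Math. 119, 1967.

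[14] V. A. KAIMANOVICH & A. M. VERSHIK: Random walks on discrete groups: boundary and entropy, Ann. Probab. 11, 1983.

[15] E. LINDENSTRAUSS & P. P. VARJÚ: Random walks in the group of Euclidean isometries and self-similar measures, arXiv:1405.4426.

[16] J. C. MATTINGLY, A. M. STUART & M. V. TRETYAKOV: Convergence of numerical time-averaging and stationary measures via Poisson equations, SIAM J. Numer. Anal. 48, 2010.

[17] S. P. MEYN & R. L. TWEEDIE: Stability of Markovian processes III: Foster–Lyapunov criteria for continuous-time processes, Adv. Appl. Probab. 25, 1993.

[18] G. PAGÈS & F. PANLOUP: Unadjusted Langevin algorithm with multiplicative noise: total variation and Wasserstein bounds, Ann. Appl. Probab. 33, 2023.

[19] C. REY: Hörmander properties of discrete-time Markov processes, arXiv:2401.01167.

[20] D. W. STROOCK & S. R. S. VARADHAN: On the support of diffusion processes with applications to the strong maximum principle, Proceedings of the Sixth Berkeley Symposium, vol. III, 1972.

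[21] D. W. STROOCK & S. R. S. VARADHAN: *Multidimensional Diffusion Processes*, Springer, 1979.

[22] D. TALAY: Second order discretization schemes of stochastic differential systems for the computation of the invariant law, Stochastics and Stochastic Reports 29, 13–36, 1990.

[23] D. TALAY & L. TUBARO: Expansion of the global error for numerical schemes solving stochastic differential equations, Stochastic Anal. Appl. 8, 1990.
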